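# From One BSC to All BMS Channels: Efficient Decoding of Reed-Muller Codes, up to Constant Factors in $m$ and $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of the Reed-Muller (RM) codes that can be decoded in polynomial time depends on the channel. Fathollahi, Rameshwar and Lalitha (2026) carried a guarantee for one decoder, at orders near $\log m$, from the binary symmetric channel (BSC) to general binary memoryless symmetric (BMS) channels. We prove such a transfer for arbitrary decoders and all orders. Suppose that $\mathrm{RM}(m,r(m))$ can be decoded in polynomial time over a single BSC, however small its positive crossover probability. Then, for every BMS channel of positive capacity and every $\varepsilon\in(0,1)$, there are constants $j,\delta>0$ such that $\mathrm{RM}(m,\lfloor r(\lfloor\delta m\rfloor)/j\rfloor)$ can be decoded in time $O(n\log n)$ with error probability at most $\exp(-n^{1-\varepsilon})$, where $n=2^m$. The BSC may be replaced by any channel with bounded log-likelihood ratios, and the transfer also holds between Gaussian channels of any two signal-to-noise ratios. In particular, an efficient positive-rate decoder for one BSC would give efficient decoders of linear order for all BMS channels of positive capacity. The result is a reduction, and does not decide whether such decoders exist. Applied to the algorithm of Saptharishi, Shpilka and Volk, it unconditionally gives $O(n\log n)$-time decoding at orders $c\sqrt m$, for a small channel-dependent $c>0$.

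## I. Introduction

The Reed-Muller code $\mathrm{RM}(m,r)$ consists of the truth tables, of length $n=2^m$, of the $m$-variate binary polynomials of degree at most $r$ [1], [2]. Under optimal decoding, these codes achieve capacity on the erasure channel [3] and on every BMS channel [4], [5]. However, no polynomial-time decoder is known to work at positive rate over any fixed BSC. See [6] for background.

The known guarantees for fixed channels concern much smaller orders. Dumer's recursive decoders [7], [8] run in time $O(n\log n)$ and handle $r=o(\log m)$. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe [9] was shown to reach orders logarithmic in $m$ over the BSC by Rameshwar and Lalitha [10], and over general BMS channels by Fathollahi, Rameshwar and Lalitha [11]. A variant is studied over the Gaussian channel in [12]. To our knowledge, the largest order reached in polynomial time over a fixed BSC is $\Theta(\sqrt m)$, by the $O(n^4)$-time algorithm of Saptharishi, Shpilka and Volk [13]; see [14] for a recent application. Quasilinear decoding up to capacity has been obtained for tensor products of RM codes [15].

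In these guarantees for RM codes the noise level matters little. It changes the order by an additive constant in [11], and by a constant factor in [13]. In each case this is derived from the inner workings of the algorithm. It remains conceivable that another algorithm reaches a far larger order when the noise is very small. The standard black-box argument, adding noise, goes in the wrong direction: it turns a decoder for a bad channel into one for a good channel.

Our main result (Theorem 1) goes in the other direction. An efficient decoder for $\mathrm{BSC}(10^{-9})$, say, yields one for $\mathrm{BSC}(0.499)$ and for every other BMS channel of positive capacity, with a constant-factor change in $m$ and $r$. Hence the growth rates of $r$ that allow efficient decoding are the same for all non-degenerate channels with bounded log-likelihood ratios (LLRs). They are also the growth rates at which a noisy codeword can merely be distinguished from a random word (Corollary 3). We know of no earlier reduction from higher to lower noise for RM codes.

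The proof uses the *failure* of the given decoder. We combine $j$ very noisy words, symbol by symbol, into one noise pattern for the good channel. If the $j$ transmitted words are uniformly random, the pattern is exactly the channel noise, and the decoder succeeds. If they are codewords $f_1,\dots,f_j$, the pattern erases the support of the codeword $\prod_i(1+f_i)$, and every decoder fails at least half the time. This gives a test, which we convert into a slightly biased vote on one code symbol. Aggregating votes over many subspaces recovers the codeword.

Several ingredients are standard. Mapping one pair of distributions to another by a single kernel is Blackwell's comparison of experiments [16], [17], used for average-case reductions in [18]. Contrasting a decodable distribution with an ambiguous one is the lossy-code argument of cryptography [19]. The passage from a test to a predictor is due to Yao [20]. Voting over subspaces through a point is in the spirit of [1], [5], [9]. Our contribution is the combining step, which uses products of codewords to hide an erased codeword inside arbitrarily weak noise, and the transfer theorem that results.

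## II. Notation and Preliminaries

### A. Notation

We write $h$ for the binary entropy function and $\mathbb 1[\cdot]$ for an indicator. A law on $[-\infty,\infty]$ is *even* if it is invariant under $\ell\mapsto-\ell$. Constants may depend on the channels, on the given decoder and on $\varepsilon$, but not on $m$. We always have $n=2^m$, and we use $\mu$ for the number of variables of a shorter code.

### B. Reed-Muller Codes

We regard a codeword of $\mathrm{RM}(m,s)$ as a function $\mathbb F_2^m\to\mathbb F_2$, and use the following standard facts.

- **(F1)** If $js\le r\le m$, a product of $j$ codewords of $\mathrm{RM}(m,s)$ lies in $\mathrm{RM}(m,r)$.
- **(F2)** Composition with an affine map $\mathbb F_2^\mu\to\mathbb F_2^m$ does not increase the degree.
- **(F3)** If $s\ge1$, the symbols of a uniform codeword are uniform and pairwise independent.
- **(F4)** A codeword is determined by its values on the set $\mathcal B_s$ of points of Hamming weight at most $s$. For $s\le m/2$, we have $|\mathcal B_s|\le n^{h(s/m)}$.

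The interpolation in (F4) takes time $O(n\log n)$. One pads the known values with zeros, applies the fast Möbius transform, discards the coefficients of degree above $s$, and transforms back.

### C. BMS Channels, Decoders and Tests

We identify the output of a BMS channel $W$ with its LLR $L$ (see [21, Ch. 4]). Let $Q_W$ be the law of $L$ under input $0$, and $P_W$ its law under a uniform input. Changing the input changes the sign of $L$. Thus $P_W$ is even, and

$$\frac{dQ_W}{dP_W}(\ell)=\frac{2}{1+e^{-\ell}}=1+\tanh(\ell/2).\tag{1}$$

Given $|L|=t$, the hard decision is wrong with probability $1/(1+e^t)$. The Bhattacharyya parameter and the tail of $W$ are

$$Z(W)=\mathbb E_{P_W}\sqrt{1-\tanh^2(L/2)},\qquad T_W(t)=P_W\{|L|>t\}.$$

We call $W$ *non-degenerate* if $0<Z(W)<1$. This excludes only the noiseless channel and the channel of zero capacity.

**Definition 1.** The channel $W_0$ is *tail-dominated* by $W$ if there is an integer $k\ge1$ such that $T_{W_0}(kt)\le (T_W(t)/4)^k$ for all large $t$.

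A channel with bounded LLRs, such as $\mathrm{BSC}(p)$ with $0<p<1/2$, is tail-dominated by every BMS channel. For a binary-input additive white Gaussian noise (AWGN) channel, $Q_W$ is normal with some mean $a$ and variance $2a$, so $\ln T_W(t)=-(1+o(1))t^2/(4a)$. Hence an AWGN channel with parameter $a_0$ is tail-dominated by the one with parameter $a$, for all $a_0,a>0$: take $k>a_0/a$.

A *decoder* is a randomized algorithm acting on the LLR vector. Its error probability is the block error probability for a uniform codeword. An algorithm is *efficient* if it runs in time polynomial in the blocklength on every input. We count an operation on real numbers, or a draw from a fixed distribution or fixed Markov kernel, as one step.

A decoder for $\mathrm{RM}(m,r)$ also decodes every lower order, with the same error probability and $O(n\log n)$ extra time. It suffices to flip the signs of the LLRs according to a uniform codeword of $\mathrm{RM}(m,r)$, and to subtract that codeword afterwards.

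**Definition 2.** A *$j$-word test* for $\mathrm{RM}(\mu,s)$ over $W$ receives the outputs of $W$ on $j$ words of length $2^\mu$, and accepts or rejects. Its *advantage* is its acceptance probability when all input bits are independent and uniform, minus its acceptance probability when the words are independent uniform codewords.

## III. Main Result

**Theorem 1.** *Let $W_0$ and $W$ be non-degenerate BMS channels, with $W_0$ tail-dominated by $W$. There is an integer $j=j(W_0,W)$ with the following property.*

*Suppose that an efficient decoder for $\mathrm{RM}(m,r(m))$ over $W_0$ has error probability at most $1/4$ for all large $m$. Then, for every $\varepsilon\in(0,1)$, there is $\delta>0$ such that*

$$\mathrm{RM}\Big(m,\ \big\lfloor r(\lfloor\delta m\rfloor)/j\big\rfloor\Big)$$

*has a decoder over $W$ with running time $O(n\log n)$ and error probability at most $\exp(-n^{1-\varepsilon})$ for all large $m$.*

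When $W_0$ is a BSC, we also have an explicit finite-length version. It assumes nothing about the running time of the given decoder, and it allows the channels to vary with the blocklength.

**Theorem 2.** *Let $0<p<1/2$, let $W$ be a non-degenerate BMS channel, and put*

$$j=\left\lceil\frac{4\ln(2/p)}{1-Z(W)}\right\rceil.\tag{2}$$

*Let $\mathcal D$ decode $\mathrm{RM}(\mu,r)$ over $\mathrm{BSC}(p)$ with error probability at most $1/4$, where $j\le r\le\mu-2$. Then, for every $m\ge4\mu$, the code $\mathrm{RM}(m,\lfloor r/j\rfloor)$ has a decoder over $W$ with error probability at most*

$$n\exp\big(-2^\mu/(32j^2)\big).$$

*This decoder makes at most $n2^{3\mu}$ calls to $\mathcal D$ and takes $n^{O(1)}$ further steps. It uses samples from $W$ and two probabilities that depend only on $p$ and $W$.*

To state the consequences, call $\varphi$ a *growth rate* if it is nondecreasing and unbounded, $\varphi(m)\le m$, and $\varphi(2m)=O(\varphi(m))$. Examples are $m^\alpha$ for $0<\alpha\le1$. Say that $W$ *supports* $\varphi$ if, for some $c\in(0,1]$, the codes $\mathrm{RM}(m,\lfloor c\varphi(m)\rfloor)$ have an efficient decoder over $W$ with error probability at most $1/4$ for all large $m$.

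**Corollary 3.** *For every growth rate $\varphi$, the following are equivalent.*

1. *For some $p\in(0,1/2)$ and $c\in(0,1]$, an efficient one-word test for $\mathrm{RM}(m,\lfloor c\varphi(m)\rfloor)$ over $\mathrm{BSC}(p)$ has advantage at least $n^{-O(1)}$ for all large $m$.*
2. *Some non-degenerate BMS channel with bounded LLRs supports $\varphi$.*
3. *Every non-degenerate BMS channel supports $\varphi$, with running time $O(n\log n)$ and vanishing error probability.*

*Moreover, if one AWGN channel supports $\varphi$, then all of them do.*

**Corollary 4.** *Suppose that codes $\mathrm{RM}(m,r(m))$, with rates bounded away from zero, have an efficient decoder over $\mathrm{BSC}(p_m)$ with error probability at most $1/4$ for all large $m$. Here $p_m\in(0,1/2)$ is efficiently computable. Then every non-degenerate BMS channel admits efficient decoding with vanishing error probability*

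- *at some orders $\Omega(m)$, if $p_m$ is constant;*
- *at some orders $\omega(\sqrt m)$, if $p_m=2^{-o(\sqrt m)}$.*

Thus one cannot efficiently correct random errors of density $2^{-o(\sqrt m)}$ at positive rate without also passing the order $\sqrt m$ of [13] on every fixed channel. The next consequence is unconditional.

**Corollary 5.** *For every non-degenerate BMS channel and every $\varepsilon\in(0,1)$, there is $c>0$ such that $\mathrm{RM}(m,\lfloor c\sqrt m\rfloor)$ can be decoded in time $O(n\log n)$, with error probability at most $\exp(-n^{1-\varepsilon})$ for all large $m$.*

The order in Corollary 5 is already available from [13] by taking hard decisions. The gain is in the running time and the error bound.

**Remark 1.** It is suggested in [11] that analyzing several iterations of RPA may lead to better asymptotic guarantees. We do not carry out that analysis. Theorem 2 shows that any improvement in the order need only be proved for one BSC. The decoder it then provides for other channels uses RPA as a subroutine.

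Finally, the tail hypothesis cannot be removed from Theorem 1 without giving efficient decoders of linear order for the BSC. This is because channels with heavy tails can be decoded from their most reliable positions, as in [22].

**Proposition 6.** *If $T_W(t)\ge e^{-at}$ for some $a>0$ and all large $t$, then $W$ supports $\varphi(m)=m$.*

An example with finite LLRs is Rayleigh fading with unit mean power, noise variance $\sigma^2$ and gains known to the receiver, for which $T_W(t)\ge\frac12e^{-\sigma^2t/2}$.

## IV. Helper Lemmas

### A. Combining Channel Outputs

**Definition 3.** A *$j$-fold combiner* from $W$ to $W_0$ is a Markov kernel that maps $j$ LLRs to one LLR, such that:

- **(C1)** if the input has law $P:=P_W^{\otimes j}$, the output has law $Q_{W_0}$;
- **(C2)** if the input has law $Q:=Q_W^{\otimes j}$, the output has an even law.

In words, uniform input bits produce the noise of $W_0$, while all-zero input bits produce an LLR whose sign is a fair coin. By (1), the likelihood ratio between these two cases is

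$$\Lambda:=\frac{dQ}{dP}=\prod_{i=1}^j\frac{2}{1+e^{-L_i}}.$$

**Lemma 7.** *We have $\mathbb E_P\sqrt\Lambda=\beta^j$, where $\beta\le e^{-(1-Z(W))/4}$ depends only on $W$.*

*Proof.* Let $D=\tanh(L/2)$ with $L\sim P_W$, and put $\beta=\mathbb E\sqrt{1+D}$. The law of $D$ is even, so by Jensen's inequality

$$\beta=\mathbb E\,\frac{\sqrt{1+D}+\sqrt{1-D}}2=\mathbb E\sqrt{\frac{1+\sqrt{1-D^2}}2}\le\sqrt{1-\frac{1-Z(W)}2}.$$

The bound follows from $1-x\le e^{-x}$. ∎

**Lemma 8.** *For $j$ as in (2), there is a $j$-fold combiner from $W$ to $\mathrm{BSC}(p)$.*

*Proof.* Let $A=\{\Lambda>1\}$. Both $P(A)$ and $Q(A^c)=\mathbb E_P[\Lambda\,\mathbb 1[\Lambda\le1]]$ are at most $\mathbb E_P\sqrt\Lambda\le p/2$. Put

$$b=\frac{1/2-p}{Q(A)-P(A)},\qquad a=p-bP(A).$$

The denominator is at least $1-p$, so $0<b\le1/2$ and $0\le a\le p$. The combiner outputs $\pm\ln\frac{1-p}p$, choosing the negative sign with probability $a+b\,\mathbb 1[A]$. Under $P$, this sign has probability $a+bP(A)=p$. Under $Q$, it has probability $a+bQ(A)=1/2$. ∎

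For general $W_0$ we use the following theorem of Blackwell and Strassen [16], [17]. Let $X,Y\ge0$ have the same finite mean, and suppose that $\mathbb E\min(t,Y)\le\mathbb E\min(t,X)$ for all $t>0$. Then $X$ and $Y$ can be coupled so that $\mathbb E[Y\mid X]=X$.

**Lemma 9.** *Let $W_0$ and $W$ be non-degenerate, with $W_0$ tail-dominated by $W$. Then a $j$-fold combiner from $W$ to $W_0$ exists for some $j$.*

*Proof.* Let $L_0\sim Q_{W_0}$. Define

$$\theta(\ell)=\frac{c}{1+e^\ell},\qquad\Theta=\theta(L_0),$$

with $c$ chosen so that $\mathbb E\Theta=1$. Given $|L_0|$, the mean of $1/(1+e^{L_0})$ is $2q(1-q)$, where $q=1/(1+e^{|L_0|})$. Hence $c\ge2$. Also $c<\infty$, because $W_0$ is not noiseless. By (1), the law $\theta\,dQ_{W_0}$ has density

$$\frac{2c}{(1+e^\ell)(1+e^{-\ell})}$$

with respect to $P_{W_0}$, and so it is even.

Let the inequality of Definition 1 hold for all $t\ge\tau_0>0$, and put $t_0=e^{-k\tau_0}$. Since $\beta<1$, we can choose $j>k$ with

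$$\beta^j\le\sqrt{t_0}/c\qquad\text{and}\qquad2^{k/2}\beta^{j-k}\le1/2.$$

We claim that

$$\mathbb E_P\min(t,\Lambda)\le\mathbb E\min(t,\Theta)\quad\text{for all }t>0.\tag{3}$$

*Case $t\ge c$.* Since $\Theta\le c$, the right side equals $1=\mathbb E_P\Lambda$.

*Case $t_0\le t\le c$.* Here $\min(t,\Theta)\ge t\Theta/c$, so the right side is at least $t/c$. The left side is at most $\sqrt t\,\beta^j\le t/c$.

*Case $t\le t_0$.* For any $X\ge0$ we have $\mathbb E\min(t,X)=t-\int_0^t\Pr\{X<u\}\,du$. It therefore suffices to show that $P\{\Lambda<u\}\ge\Pr\{\Theta<u\}$ for $0<u\le t_0$.

Write $u=e^{-k\tau}$ with $\tau\ge\tau_0$. If $\Theta<u$, then $e^{L_0}>2/u-1\ge1/u$. Thus

$$\Pr\{\Theta<u\}\le T_{W_0}(k\tau).$$

On the other hand, $\Lambda<u$ holds if $L_1,\dots,L_k<-\tau$ and the last $j-k$ factors of $\Lambda$ have product at most $2^{-k}$. These two events are independent under $P$. The first has probability $(T_W(\tau)/2)^k$. By Markov's inequality and Lemma 7, the second has probability at least $1-2^{k/2}\beta^{j-k}\ge1/2$. Hence

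$$P\{\Lambda<u\}\ge(T_W(\tau)/4)^k\ge T_{W_0}(k\tau),$$

which proves (3).

Now couple $\Theta$ with $\Lambda$, the latter having its law under $P$, so that $\mathbb E[\Lambda\mid\Theta]=\Theta$. The combiner computes $\Lambda$, draws $\Theta$ from its conditional law given $\Lambda$, and outputs $L_0=\theta^{-1}(\Theta)$. Property (C1) holds by construction. For bounded measurable $\psi$,

$$\mathbb E_Q[\psi(L_0)]=\mathbb E_P[\Lambda\,\psi(L_0)]=\mathbb E_P[\theta(L_0)\,\psi(L_0)].$$

So under $Q$ the output has the even law $\theta\,dQ_{W_0}$, which is (C2). ∎

### B. From a Decoder to a Test

Fix a $j$-fold combiner from $W$ to $W_0$, and a decoder $\mathcal D$ for $\mathrm{RM}(\mu,r)$ over $W_0$.

> **Algorithm 1: Test**
>
> **Input:** LLR vectors $L_1,\dots,L_j$, indexed by $\mathbb F_2^\mu$.
>
> 1. Independently for each $z$, apply the combiner to $(L_1(z),\dots,L_j(z))$. Call the result $N(z)$.
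> 2. Draw a uniform codeword $C\in\mathrm{RM}(\mu,r)$.
> 3. Run $\mathcal D$ on the vector $(-1)^CN$ with entries $(-1)^{C(z)}N(z)$.
> 4. Accept if and only if $\mathcal D$ returns $C$.

**Lemma 10.** *Suppose that $\mathcal D$ has error probability at most $1/4$. If $s\ge1$, $js\le r$ and $j\le\mu-2$, then Algorithm 1 is a $j$-word test for $\mathrm{RM}(\mu,s)$ over $W$ with advantage at least $1/8$.*

*Proof.* First let all input bits be uniform. By (C1), the $N(z)$ are independent with law $Q_{W_0}$. So $(-1)^CN$ is distributed as the output of $W_0$ on $C$, and the test accepts with probability at least $3/4$.

Now let the inputs be independent uniform codewords $f_1,\dots,f_j$, and put

$$g=\prod_{i=1}^j(1+f_i).$$

By (F1), $g\in\mathrm{RM}(\mu,r)$. Its support is the set of common zeros of the $f_i$. By (F3), its weight has mean $2^{\mu-j}$ and variance at most $2^{\mu-j}$. Chebyshev's inequality gives $\Pr\{g=0\}\le2^{j-\mu}\le1/4$.

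Condition on $f_1,\dots,f_j$ with $g\ne0$. The $N(z)$ are then independent, and by (C2) the law of $N(z)$ is even whenever $g(z)=1$. Hence $N$ and $(-1)^gN$ have the same law. Since $C$ is uniform and independent of $N$,

$$\Pr\{\mathcal D((-1)^CN)=C\}=\Pr\{\mathcal D((-1)^{C+g}N)=C\}=\Pr\{\mathcal D((-1)^CN)=C+g\}.$$

The first and last events are disjoint, so each has probability at most $1/2$. Removing the conditioning, the test accepts with probability at most $\frac12+\frac12\cdot\frac14=\frac58$. ∎

### C. From a Test to a Decoder

A *vote of bias $\eta$* for $\mathrm{RM}(\mu,s)$ over $W$ is a randomized algorithm with the following property. For every codeword $f$, given the outputs of $W$ on $f$ at the nonzero points, it returns $f(0)$ with probability at least $1/2+\eta$. The next lemma is Yao's argument [20] in our setting.

**Lemma 11.** *A $j$-word test of advantage $\gamma$ yields a vote of bias $\gamma/(j2^\mu)$. The vote makes one call to the test and takes $(j2^\mu)^{O(1)}$ further steps.*

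*Proof.* Order the $M=j2^\mu$ input positions word by word. Let $X_1,\dots,X_M$ be the symbols of $j$ independent uniform codewords, and let $U_1,\dots,U_M$ be independent uniform bits. Let $a_t$ be the acceptance probability when

$$(X_1,\dots,X_t,U_{t+1},\dots,U_M)$$

is sent through $W$. Then $a_0-a_M=\gamma$.

Given the channel outputs for $X_1,\dots,X_{t-1}$, we guess $X_t$ as follows. Draw $U_t,\dots,U_M$, simulate $W$ on them, and run the test. Guess $U_t$ if it rejects, and $1+U_t$ if it accepts.

The acceptance probability is $a_t$ given $U_t=X_t$. It is therefore $2a_{t-1}-a_t$ given $U_t\ne X_t$. So the guess is correct with probability

$$\tfrac12(1-a_t)+\tfrac12(2a_{t-1}-a_t)=\tfrac12+a_{t-1}-a_t.$$

For uniform $t$, this averages to $1/2+\gamma/M$.

Now let $L$ be the channel output on a fixed codeword $f$. Draw $t$ uniformly, and let it correspond to position $x$ of word $i$. Draw a uniform codeword $f'$, and take word $i$ to be

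$$z\mapsto f(z+x)+f'(z).$$

This is a uniform codeword, and $(-1)^{f'(z)}L(z+x)$ is a channel output for it at $z$. Only positions $z$ preceding $x$ are needed, so $L(0)$ is not used. We generate the earlier words and their outputs ourselves. Since $X_t=f(0)+f'(x)$, adding $f'(x)$ to the guess gives the vote. ∎

Let $s\le\mu\le m/2$. Identify $\mathbb F_2^m$ with $\mathbb F_2^\mu\times\mathbb F_{2^{m-\mu}}$, and fix an injective linear map $\iota:\mathbb F_2^\mu\to\mathbb F_{2^{m-\mu}}$. For $v\in\mathbb F_{2^{m-\mu}}$, put $E_v(x)=(x,v\,\iota(x))$.

> **Algorithm 2: Decoder for $\mathrm{RM}(m,s)$**
>
> **Input:** an LLR vector $L$ indexed by $\mathbb F_2^m$, and an integer $B\le2^{m-\mu}$.
>
> 1. **Voting:** For each $z\in\mathcal B_s$ and each of $B$ distinct values $v$, run the vote on $(L(z+E_v(x)))_{x\ne0}$, with fresh randomness.
> 2. **Aggregation:** Let $\widehat f(z)$ be the majority of the $B$ votes at $z$.
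> 3. Return the codeword with these values on $\mathcal B_s$.

**Lemma 12.** *With a vote of bias $\eta>0$ for $\mathrm{RM}(\mu,s)$ over $W$, Algorithm 2 has error probability at most $n\exp(-2B\eta^2)$.*

*Proof.* Fix the transmitted codeword $f$ and a point $z$. By (F2), the function $x\mapsto f(z+E_v(x))$ lies in $\mathrm{RM}(\mu,s)$, and its value at $0$ is $f(z)$. So each vote equals $f(z)$ with probability at least $1/2+\eta$.

If $E_v(x)=E_{v'}(x')$ with $x\ne0$, then $x=x'$ and $v=v'$. The votes at $z$ therefore read disjoint sets of channel outputs, and are independent. By Hoeffding's inequality, the majority is wrong or tied with probability at most $\exp(-2B\eta^2)$. A union bound and (F4) complete the proof. ∎

**Lemma 13.** *Fix $W$ and $j$. Suppose that an efficient $j$-word test for $\mathrm{RM}(\mu,s(\mu))$ over $W$ has advantage at least $2^{-O(\mu)}$ for all large $\mu$ with $s(\mu)\ge1$. Then, for every $\varepsilon\in(0,1)$, there is $\delta>0$ such that $\mathrm{RM}(m,s(\lfloor\delta m\rfloor))$ can be decoded over the non-degenerate channel $W$ in time $O(n\log n)$, with error probability at most $\exp(-n^{1-\varepsilon})$ for all large $m$.*

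*Proof.* By Lemma 11, there is a constant $a\ge1$ such that, for these $\mu$, there is a vote of bias $2^{-a\mu}$ and cost at most $2^{a\mu}$. Choose $\delta\in(0,1/2)$ with

$$h(\delta)+2a\delta<\varepsilon/2,$$

and let $\mu=\lfloor\delta m\rfloor$ and $s=s(\mu)$.

If $s=0$, the code is a repetition code. Summing the LLRs then has error probability at most $Z(W)^n$.

Otherwise, run Algorithm 2 with $B=\lceil n^{1-\varepsilon/2}\rceil\le2^{m-\mu}$. Since $s\le\delta m$, we have $|\mathcal B_s|\le n^{h(\delta)}$. Including the computation of addresses, the votes cost at most

$$n^{h(\delta)+1-\varepsilon/2+a\delta}\,m^{O(1)}=o(n)$$

in total. Interpolation costs $O(n\log n)$. By Lemma 12, the error probability is at most $n\exp(-2n^{1-\varepsilon/2-2a\delta})$, which is below $\exp(-n^{1-\varepsilon})$ for large $m$. ∎

## V. Proof of Main Result

*Proof of Theorem 1.* Take $j$ and the combiner from Lemma 9, and put $s(\mu)=\lfloor r(\mu)/j\rfloor$. For all large $\mu$ with $s(\mu)\ge1$, Lemma 10 gives an efficient $j$-word test for $\mathrm{RM}(\mu,s(\mu))$ over $W$ with advantage at least $1/8$. Lemma 13 now gives the decoder. ∎

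*Proof of Theorem 2.* Let $s=\lfloor r/j\rfloor\ge1$. Lemmas 8, 10 and 11 give a vote of bias $\eta=1/(8j2^\mu)$ that calls $\mathcal D$ once. Apply Lemma 12 with $B=2^{3\mu}\le2^{m-\mu}$, for which $2B\eta^2=2^\mu/(32j^2)$. The two probabilities in the statement are $a$ and $b$ of Lemma 8. ∎

*Proof of Corollary 3.* For fixed $c,\delta,j>0$, the conditions on $\varphi$ give

$$\big\lfloor\lfloor c\varphi(\lfloor\delta m\rfloor)\rfloor/j\big\rfloor=\Omega(\varphi(m)).$$

Thus Item 1 implies Item 2 by Lemma 13, and Item 2 implies Item 3 by Theorem 1. The statement on AWGN channels also follows from Theorem 1.

Assume Item 3. Take the decoder for $\mathrm{BSC}(0.1)$, and lower $c$ to at most $1/4$, so that the code has dimension $o(n)$. Let the test reject exactly when the decoder returns a codeword within Hamming distance $n/4$ of the received word. A noisy codeword is rejected with probability $1-o(1)$. A uniform word is rejected with probability at most $2^{o(n)}e^{-n/8}$, by Hoeffding's inequality and a union bound. This gives Item 1. ∎

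*Proof of Corollary 4.* The rate assumption implies $r(\mu)\ge\mu/3$ for large $\mu$, and we lower the order to $r=\lfloor\mu/3\rfloor$. By taking hard decisions, we may assume that $W$ is a fixed BSC. The probabilities in Lemma 8 can then be computed from binomial sums.

Apply Theorem 2 with $\mu=\lfloor m/4\rfloor$ and $p=p_\mu$. In the two cases, $j=O(1)$ and $j=o(\sqrt m)$, respectively. So $j\le r\le\mu-2$ for large $m$, the error bound tends to zero, and $\lfloor r/j\rfloor$ is $\Omega(m)$ or $\omega(\sqrt m)$, respectively. ∎

*Proof of Corollary 5.* We use two published results.

- By [13], a polynomial-time algorithm corrects, in $\mathrm{RM}(m,m-2u-2)$, every error pattern that is a correctable erasure pattern for $\mathrm{RM}(m,m-u-1)$.
- By [3], RM codes whose rates tend to $R\in(0,1)$ have vanishing block erasure probability at every fixed erasure rate below $1-R$.

Take $u=\lfloor(m-\sqrt m)/2\rfloor-1$, so that $m-2u-2\ge\sqrt m$. By the central limit theorem, the rate of $\mathrm{RM}(m,m-u-1)$ tends to $\Phi(1)<0.9$, where $\Phi$ is the standard normal distribution function. Hence $\mathrm{RM}(m,\lfloor\sqrt m\rfloor)$ is efficiently decodable over $\mathrm{BSC}(0.1)$ with vanishing error probability. Apply Theorem 1. ∎

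*Proof of Proposition 6.* Choose $\rho\in(0,1/2)$ with $\rho+h(\rho)<\min\{1/2,1/(2a)\}$. Let $r=\lfloor\rho m\rfloor$, let $K$ be the dimension of $\mathrm{RM}(m,r)$, and put $M=2^{r+1}K\le2n^{\rho+h(\rho)}$. The decoder keeps the $M$ positions of largest $|L|$, breaking ties at random. It then solves for a codeword that agrees with the hard decisions there.

The kept positions form a uniform $M$-subset. Every nonzero codeword has relative weight at least $2^{-r}$. So the probability that some nonzero codeword vanishes on the kept positions is at most $2^K(1-2^{-r})^M\le2^Ke^{-2K}=o(1)$.

Put $t=(\ln n)/(2a)$. The number of positions with $|L|>t$ is binomial with mean at least $\sqrt n$, and $M=o(\sqrt n)$. Hence all kept positions have $|L|>t$ with probability $1-o(1)$. In that case, some kept hard decision is wrong with probability at most $Me^{-t}=o(1)$. ∎
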